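# THE MIXED GENERAL ROUTING PROBLEM WITHOUT PARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The formulation of the Mixed General Routing Problem with one variable per link contains parity congruences. We study what is lost when they are replaced by the R-odd cut inequalities while the variables remain integer. As usual, the graph is simplified so that all vertices and edges are required, and costs are nonnegative. If the required subgraph has $p$ components, the worst-case ratio between the total cost of an optimal tour and the resulting bound is exactly $1$ for $p=1$, $4/3$ for $p=2$ and $3/2$ for every $p\ge3$. In particular, the Mixed Chinese Postman Problem is solved by an integer linear program in the link variables alone. Inequalities of Path-Bridge$_{02}$ type remove the whole gap, for any $p$, if deleting one component leaves no edges and no directed cycles other than pairs of opposite non-required arcs. In contrast, already for $p=2$ it is NP-hard to decide whether an integer solution is a convex combination of tours. For undirected graphs and $p\ge 2$, the corresponding ratio is exactly $(4p-6)/(3p-4)$.

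**Key Words:** Polyhedral Combinatorics, Arc Routing, General Routing Problem, Mixed Chinese Postman Problem, Parity Constraints.

## 1 Introduction

A network with one-way and two-way streets is modelled by a mixed graph, whose arcs and edges are together called links. The Mixed General Routing Problem (MGRP) asks for a cheapest closed walk containing certain required links and vertices. When all links are required, it is the Mixed Chinese Postman Problem (MCPP), which is NP-hard (Papadimitriou, 1976).

Corberán, Romero & Sanchis (2003), following Nobert & Picard (1996), formulate the MGRP with one variable per link. Their formulation is not an integer linear program, because even degrees are imposed by congruences. Their algorithm uses R-odd cut inequalities instead and finishes by branch and bound. On 7 of their 100 test instances it ends with an integer vector that is not a tour. The vectors with which they motivate their Path-Bridge (PB) and PB$_{02}$ inequalities are also integer. This suggests the following question:

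*What is lost when the parity congruences are replaced by linear inequalities, while the link variables are kept integer?*

No linear system can have exactly the tours as its integer solutions when the graph has an edge, since a tour plus one copy of that edge is the midpoint of two tours. Walter (2021) gives an impossibility result of this kind for the Graphical Traveling Salesman Problem (GTSP). For optimization, however, it is enough that every integer solution be a convex combination of tours. We study when this holds and by how much it can fail.

The closest earlier results concern the undirected GTSP. For that problem, Monma, Munson & Pulleyblank (1990) prove that dropping parity loses a factor of at most $4/3$. Carr & Simonetti (2020), answering a challenge of Naddef, show that deciding whether an integer vector is a convex combination of tours is NP-hard. Their reduction uses an unbounded number of isolated required vertices. We know of no corresponding results for mixed graphs, where later work has added facets (Corberán, Mejía & Sanchis, 2005) and compared formulations (Corberán, Mota & Sanchis, 2006). We show that mixed graphs behave differently. The loss reaches $3/2$ with three required components, and hardness appears with two, one of which has only two vertices. With one component nothing is lost.

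Our upper bounds build on two known ideas. Correcting a flow by one unit around cycles goes back to the treatment of even graphs by Edmonds & Johnson (1973) and Win (1989). Balancing a tour that repeats edges against one that repeats arcs is the principle behind the MCPP heuristics of Frederickson (1979) and Raghavachari & Veerasamy (1999). The additional difficulty here is that a correction may remove arcs needed for connectivity. Our ratios measure the strength of an integer program and are not guarantees for polynomial-time approximation algorithms.

Section 2 gives the notation. Section 3 introduces the parity corrections and settles the case of one required component. The worst-case ratios are determined in Section 4. Section 5 gives a class of graphs on which inequalities of PB$_{02}$ type remove the gap, and Section 6 proves hardness just outside this class. Other routing problems are treated in Section 7.

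## 2 Problem definition and notation

As in Corberán, Romero & Sanchis (2003), we work with a simplified graph. Thus $G=(V,E,A)$ is a strongly connected mixed graph without loops, all vertices and edges are required, and $A_R\subseteq A$ is the set of required arcs. The vertex sets $V_1,\dots,V_p$ of the connected components of $(V,E\cup A_R)$ are the *R-sets*. Link costs $c$ are nonnegative.

For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$. Its required links, edges, leaving arcs and entering arcs form the sets $\delta_R(S)$, $E(S)$, $A^+(S)$ and $A^-(S)$. A vertex $v$ is *R-odd* if $|\delta_R(v)|$ is odd. We write $x(L)=\sum_{e\in L}x_e$ and $\operatorname{supp}(x)=\{e:x_e\neq0\}$.

A *tour* is the vector counting the traversals of each link in a closed walk that contains all vertices and required links. Let $x^R$ be the incidence vector of the required links, and put $\bar x=x+x^R$. We call $x$ a *semitour* if $\bar x$ is a tour. MGRP(G) is the convex hull of the semitours, which are the solutions of

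$$x_e\ge0\text{ and integer},\qquad\forall e\in E\cup A\tag{1}$$

$$x(\delta(v))\equiv|\delta_R(v)|\pmod 2,\qquad\forall v\in V\tag{2}$$

$$x(A^+(S))\ge1,\qquad\forall S\text{ union of R-sets},\ \emptyset\ne S\ne V\tag{3}$$

$$\bar x(A^+(S))-\bar x(A^-(S))\le\bar x(E(S)),\qquad\forall S\subseteq V.\tag{4}$$

Here (3) and (4) are the connectivity and balanced-set inequalities. Semitours also satisfy the R-odd cut inequalities

$$x(\delta(S))\ge1,\qquad\forall S\subseteq V\text{ with }|\delta_R(S)|\text{ odd}.\tag{5}$$

A solution of (1), (3), (4) and (5) will be called a *quasi-semitour*. Its *total cost* is $c\bar x$. Let $z^*$ and $z_Q$ be the minimum total costs of a semitour and of a quasi-semitour. Then $z_Q$ is the best bound obtainable from (3), (4) and (5) by branching on the link variables. A family of valid inequalities is *exact* for $G$ if every quasi-semitour satisfying it belongs to MGRP(G).

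Fix a reference direction for each edge. A *circulation* is an integer vector $h$ on the links, with entries of any sign, that satisfies flow conservation at every vertex. It is *covering* if $h_a\ge x^R_a$ for all arcs $a$. It is *connected* if the edges and the arcs with $h_a>0$ form a connected graph on $V$. For a covering circulation, define

$$\tau(h)_e=\begin{cases}2&\text{if $e$ is an edge and }h_e=0,\\ |h_e|&\text{otherwise.}\end{cases}$$

If $h$ is covering and connected, then $\tau(h)$ is a tour, in which edges with zero flow are traversed once in each direction. Conversely, the net traversals of a closed walk form a circulation.

## 3 Basic Properties

We use two classical results (see Schrijver, 2003), both of which have polynomial-time constructions. The first is a case of Hoffman's circulation theorem. The second is the existence criterion for $T$-joins. A set of links is *even* if each vertex is incident with an even number of them.

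**Lemma 1** *A vector $x$ satisfying (1) satisfies (4) if and only if there is a circulation $f$ with $f_a=\bar x_a$ for all arcs $a$ and $|f_e|\le\bar x_e$ for all edges $e$.*

**Lemma 2** *Let $U$ and $Y$ be disjoint sets of links. There is an even set $C$ with $U\subseteq C\subseteq U\cup Y$ if and only if $|U\cap\delta(S)|$ is even for the vertex set $S$ of every connected component of $(V,Y)$.*

Adding two copies of an edge to a tour gives a tour. Hence MGRP(G) is closed under increasing an edge coordinate, and we obtain:

**Lemma 3** *If a vector $w$ is greater than or equal to a convex combination of tours, with equality on all arcs, then $w-x^R\in$ MGRP(G).*

Let $x$ be a quasi-semitour and fix $f$ as in Lemma 1. This circulation is covering, and it is connected by (3). Put

$$U=\{e\in E:\ x_e=0,\ f_e=0\}.$$

These edges are paid for once in $\bar x$, but traversed twice in $\tau(f)$. A *correction* is a circulation $g$ with entries in $\{0,1,-1\}$ such that

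$$U\subseteq\operatorname{supp}(g)\subseteq U\cup\operatorname{supp}(x).$$

If $g$ is a correction, so is $-g$.

Suppose that $\bar x_e\le1$ for all $e\in\delta(S)$. On this cut, $f$ equals $\pm1$ on the links outside $U$ with $\bar x_e=1$, and $0$ on all other links. Since the net flow across the cut is zero,

$$|U\cap\delta(S)|\equiv\bar x(\delta(S))\pmod2.\tag{6}$$

**Lemma 4** *A correction exists and can be found in polynomial time. For every correction $g$, the circulations $f\pm g$ are covering, and $2f\pm g$ are covering and connected. Moreover, the following inequalities hold, with equality on all arcs:*

$$\tau(f+g)+\tau(f-g)\le2\bar x\tag{7a}$$

$$\tau(f)+\tau(f+g)+\tau(2f-g)\le4\bar x\tag{7b}$$

$$2\tau(f)+\tau(2f+g)+\tau(2f-g)\le6\bar x.\tag{7c}$$

**Proof:** Let $S$ be the vertex set of a component of $(V,\operatorname{supp}(x))$. Then $x(\delta(S))=0$, so $\bar x(\delta(S))=|\delta_R(S)|$ is even by (5). By (6) and Lemma 2, there is an even set $C$ with $U\subseteq C\subseteq U\cup\operatorname{supp}(x)$. Ignoring directions, split $C$ into cycles and send one unit around each. This gives a correction.

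On an arc $a$, any correction satisfies $|g_a|\le x_a\le f_a$. Hence $f_a\pm g_a\ge x_a^R$ and $2f_a\pm g_a\ge f_a$. This proves the covering and connectivity statements, and equality in (7a)–(7c) on arcs.

For an edge $e$, choose the reference direction so that $f_e\ge0$. The following table gives a lower bound on $\bar x_e$ and the three left-hand sides in every case.

| Case | $\bar x_e\ge$ | (7a) | (7b) | (7c) |
|---|---|---|---|---|
| $f_e=0,\ g_e=\pm1$ | 1 | 2 | 4 | 6 |
| $f_e=0,\ g_e=0$ | 2 | 4 | 6 | 8 |
| $f_e=1,\ g_e=\pm1$ | 2 | 4 | 4 or 6 | 6 |
| $f_e=1$ and $g_e=0$, or $f_e\ge2$ | $f_e$ | $2f_e$ | $4f_e$ | $6f_e$ |

In the second and third rows, $x_e\ge1$ follows from the definition of a correction. The inequalities hold in each row. ♦

**Theorem 1** *If $p=1$, every quasi-semitour $x$ belongs to MGRP(G), and a tour of cost at most $c\bar x$ can be computed from $x$ in polynomial time. In particular, $z^*=z_Q$.*

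**Proof:** When $p=1$, every covering circulation is connected. So $\tau(f+g)$ and $\tau(f-g)$ are tours. Membership follows from (7a) and Lemma 3, and the cheaper of the two tours costs at most $c\bar x$. ♦

## 4 Worst-case ratios

For $p\ge2$, a correction can cancel the flow on arcs joining different R-sets. Put $\rho_2=4/3$, and $\rho_p=3/2$ for $p\ge3$.

**Theorem 2** *Let $p\ge2$ and let $x$ be a quasi-semitour. Then $\rho_p\bar x$ is a convex combination of tours, and a tour of cost at most $\rho_p\,c\bar x$ can be computed from $x$ in polynomial time. In particular, $z^*\le\rho_pz_Q$.*

**Proof:** By Lemma 4, $\tau(f)$, $\tau(2f+g)$ and $\tau(2f-g)$ are tours. Dividing (7c) by 4 and applying Lemma 3 gives the factor $3/2$.

If $p=2$, choose an arc $a$ from $V_1$ to $V_2$ with $f_a\ge1$. Replacing $g$ by $-g$ if necessary, we may assume $g_a\ge0$. Then $f+g$ is connected, so the three terms in (7b) are tours. Dividing by 3 gives the factor $4/3$.

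In both cases, the cheapest of the three tours satisfies the cost bound. ♦

**Theorem 3** *For every $p\ge2$ there is an instance with $p$ R-sets and positive costs such that $z^*=\rho_pz_Q$.*

**Proof:** In both graphs below, let $x$ equal 1 on the non-required arcs and 0 on the required links. It satisfies (3). Neither graph has an R-odd vertex, so (5) imposes no condition. By Theorem 2, it suffices to check (4) and to show that $z^*\ge\rho_p\,c\bar x$.

(a) $p=2$. Take two parallel edges $uv$, each of cost 2, and non-required arcs $(u,d)$ and $(d,v)$, each of cost 1. One unit of flow around $u,d,v,u$ shows that (4) holds, and $c\bar x=6$.

A tour passing through $d$ exactly once traverses the edges an odd number of times in total, hence at least three times. It costs at least $2+6$. Any other tour costs at least $4+4$. Thus $z^*\ge8$.

(b) $p\ge3$. Take vertices $1,2,3,4$ with

- edges $13$ and $24$, each of cost 2;
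- required arcs $(2,3)$ and $(4,1)$, each of cost 1;
- a directed path from 1 to 2 with $p-2$ inner vertices, and one from 3 to 4 with one inner vertex. Each consists of non-required arcs with positive costs adding up to 1.

One unit of flow on all arcs shows that (4) holds, and $c\bar x=8$.

Consider a tour. Let $\varphi$ be its net flow on the edge from 3 to 1, let $\psi$ be that on the edge from 4 to 2, and let $k$ be its flow on $(4,1)$. By conservation, the flows on the four sections $41$, $12$, $23$ and $34$ of the directed cycle are

$$k,\qquad k+\varphi,\qquad k+\varphi+\psi,\qquad k+\psi.$$

Each section must be traversed, so $k+\min(\varphi,0)+\min(\psi,0)\ge1$. The arcs therefore cost

$$4k+2\varphi+2\psi\ \ge\ 4+2|\varphi|+2|\psi|.$$

Edge $13$ is traversed at least twice if $\varphi=0$, and at least once otherwise. So it contributes at least $4-2|\varphi|$. Similarly, edge $24$ contributes at least $4-2|\psi|$. Thus $z^*\ge12$. ♦

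**Note:** If only the semitour cost $cx$ is counted, there is no finite ratio for $p\ge3$. In graph (b), give cost 0 to the non-required arcs, so that $cx=0$. A semitour of cost zero would have $k=1$ and $\varphi=-\psi=\pm1$, and would leave one of the two paths unvisited.

## 5 Inequalities of PB$_{02}$ type

Let $S\subseteq V$, and let $M_1,\dots,M_P$ be disjoint nonempty proper subsets of $V$. Assume that each $M_i$ is a union of R-sets, that each is contained in $S$ or in $V\setminus S$, and that $P+|\delta_R(S)|$ is odd. Consider the inequality

$$x(\delta(S))+2\sum_{i=1}^Px\big(A^+(M_i)\setminus\delta(S)\big)\ \ge\ P+1.\tag{8}$$

For $P=0$ this is (5). For $P\ge1$ it is a version of the PB$_{02}$ inequality of Corberán, Romero & Sanchis (2003) in which path $i$ has the single inner node $M_i$. The sets outside $S$ give their paths of type $\mathcal{AZ}$. The sets inside $S$ give their paths of type $\mathcal{ZA}$, after adding the equations $x(A^-(M_i))-x(A^+(M_i))=0$. We omit their side conditions, and we use explicit coefficients, in place of sequential lifting, on arcs between different sets $M_i$. The source-destination inequalities of Balas & Fischetti (1993) have a related parity structure.

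**Theorem 4** *Inequalities (8) are valid for MGRP(G).*

**Proof:** The sets $A^+(M_i)$ are disjoint, so by (3) the left-hand side is at least $P$. For a semitour, (2) shows that it has the parity of $|\delta_R(S)|$, which differs from that of $P$. ♦

**Note:** The inequalities (8) in which every $M_i$ is a single vertex can be separated in polynomial time over nonnegative vectors satisfying (3). Replace each one-vertex R-set $\{d\}$ by a required arc $(d^-,d^+)$ of value $x(A^+(d))-1$. Attach the arcs entering $d$ to $d^-$ and those leaving $d$ to $d^+$. These inequalities are then the R-odd cut inequalities of the new graph, and the method of Padberg & Rao (1982) applies.

**Theorem 5** *Suppose that $G$ has an R-set $V_1$ such that $G-V_1$ has no edges and every directed cycle of $G-V_1$ consists of two non-required arcs. Then the family (8) is exact for $G$. Moreover, given a quasi-semitour $x$, one can find in polynomial time either a violated inequality (8) or a tour of cost at most $c\bar x$.*

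**Proof:** Let $f$ and $U$ be as in Section 3. We will find either a violated inequality or a correction $g$ for which both $f+g$ and $f-g$ are connected. The result then follows from (7a) and Lemma 3. Notice that no edge is incident with $W=V\setminus V_1$.

*Blocks.* Define a simple graph $\Gamma$ on $W$ by joining $u$ and $v$ when $\operatorname{supp}(x)$ contains arcs $(u,v)$ and $(v,u)$. For each edge of $\Gamma$, fix two such arcs and call them *twins*. By the hypothesis, $\Gamma$ is a forest. We call the vertex sets of its components *blocks*. They have two properties.

(i) *An arc with both ends in one block is non-required.* Indeed, a path of twin arcs completes it to a directed cycle of $G-V_1$.

(ii) *After shrinking the blocks, the arcs between different blocks with $f_a>0$ form an acyclic digraph.* A cycle would extend along twin arcs to a directed cycle of $G-V_1$. That cycle would consist of two non-required arcs of $\operatorname{supp}(x)$, so its two vertices would lie in the same block.

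Call a block *free* if no required arc is incident with it. A free block $B$ is a union of R-sets, so $x(A^+(B))\ge1$. If equality holds, call the unique arc of $A^+(B)\cap\operatorname{supp}(x)$ *critical*. Let $Y$ be $\operatorname{supp}(x)$ with the critical arcs removed.

*An even set avoiding the critical arcs.* Let $S$ be the vertex set of a component of $(V,Y)$. Twins belong to $Y$, so each block lies inside or outside $S$. Let $M_1,\dots,M_P$ be the free blocks that have a critical leaving arc in $\delta(S)$. Then $x(\delta(S))=P$, and the left-hand side of (8) equals $P$. If $P+|\delta_R(S)|$ is odd, we have found a violated inequality.

Otherwise, for every such $S$, the number $\bar x(\delta(S))=P+|\delta_R(S)|$ is even, and $\bar x\le1$ on $\delta(S)$. By (6) and Lemma 2, there is an even set between $U$ and $U\cup Y$. Delete from it the arcs lying inside blocks, and call the result $C$. Each vertex of $V_1$, and each block, is incident with an even number of links of $C$.

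*The correction.* At each vertex of $V_1$, pair the incident links of $C$ arbitrarily. At a block $B$, if $C$ contains at least two arcs of $A^+(B)$, first make two of them a *special pair*. Pair the remaining links of $C\cap\delta(B)$ so as to minimize the total length of the paths of $\Gamma$ joining their ends in $B$. These paths are edge-disjoint, because two paths sharing an edge could be re-paired with smaller total length. Including the path of the special pair, each edge of $\Gamma$ is used at most twice.

Following the pairs and their paths, and ignoring directions, we obtain closed walks that together use each link of $C$ once. Send one unit around each walk. This defines $g=\pm1$ on $C$. If an edge of $\Gamma$ carries a net flow of $0$, $1$ or $2$ from $u$ to $v$, give its twins the values

$$(g_{(u,v)},g_{(v,u)})=(0,0),\quad(1,0)\quad\text{or}\quad(1,-1),$$

respectively. Put $g=0$ elsewhere. Then $g$ is a correction. The two arcs of a special pair have opposite values, since the walk enters the block along one and leaves along the other.

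*Connectivity.* Let $h$ be $f+g$ or $f-g$. At least one arc of each pair of twins has $h>0$, so each block remains connected. The set $V_1$ is connected by required links.

We claim that every block $B$ has an arc of $\delta(B)$ with $h>0$. If $B$ is not free, (i) gives a required arc in $\delta(B)$. If $B$ is free, consider the nonempty set $D=A^+(B)\cap\operatorname{supp}(x)$.

- If some $a\in D$ is not in $C$, then $h_a=f_a>0$.
- If $D\subseteq C$ and $|D|\ge2$, one arc $a$ of the special pair has $h_a=f_a+1>0$.
- If $D=\{a\}\subseteq C$, then $a$ is not critical. Hence $f_a\ge2$ and $h_a\ge1$.

This proves the claim. By conservation, every block has a leaving arc with $h_a>0$, and such an arc also has $f_a>0$. By (ii), following these arcs from any block leads to $V_1$. Thus $h$ is connected. ♦

**Note:** Both graphs of Theorem 3 satisfy the hypothesis of Theorem 5, so (8) closes their gaps. Without that hypothesis, the ratio can still be at least $4/3-\varepsilon$, for any $\varepsilon>0$, after adding (8).

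To see this, take $n\ge2$ copies of graph (b) for $p=3$, with cost $1/2$ on each non-required arc. Let $d_i$ and $d_i'$ be the inner vertices of the paths $12$ and $34$ in copy $i$. Join $d_i'$ and $d_{i+1}$, cyclically, by two opposite required arcs of cost 2 each. The quasi-semitour equal to 1 on non-required arcs and 0 elsewhere has total cost $12n$. All left-hand sides of (3) are at least 2, so it satisfies (8).

A tour, with circulation $h$, sends the same net flow $\kappa$ from $d_i$ to $d_i'$ through every copy. Each joining pair costs at least $4+2|\kappa|$. Within a copy, conservation shows that the arcs cost $2(h_{23}+h_{41})$ and that $\varphi+\psi=h_{23}-h_{41}-\kappa$. So a copy costs at least 8, and at least 10 if $\kappa$ is odd. For $\kappa\ne0$ the tour therefore costs at least $16n$. For $\kappa=0$, connectivity allows at most one non-required path to be unused, and a copy using both paths costs at least 12. Hence $z^*\ge16(n-1)$.

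## 6 Limits of linear inequalities

Let $F$ be a fixed digraph, some of whose arcs may be required. We denote by $\mathcal G(F)$ the class of graphs $G$ having an R-set $V_1$ with $G-V_1=F$.

**Theorem 6** *Suppose that*

*(a) $F$ consists of two vertices joined by two opposite required arcs, or*

*(b) $F$ has no required arcs and contains a directed cycle of length at least 3.*

*Given $G\in\mathcal G(F)$ and a 0/1 quasi-semitour $x^*$, it is NP-hard to decide whether $x^*\in$ MGRP(G).*

**Proof:** We reduce from satisfiability. Consider a formula with nonempty clauses $1,\dots,m$.

*Hubs, ports and steps.* Create vertices $w_0,\dots,w_m$, called *hubs*. For each variable, order its occurrences cyclically and form a cyclic sequence of hubs as follows. For an occurrence in clause $j$, write $w_{j-1},w_j$. Follow them by two new hubs if the next occurrence has the same sign, and by one new hub otherwise. The number of sign changes is even, so the sequence has even length. Write it twice, to obtain a cyclic sequence of double length.

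For each position of this sequence, create a vertex called a *port* and join it by an edge to the hub in that position. Every hub has an even number of ports. A pair of consecutive ports is a *step*. By construction, the steps of each variable can be labelled alternately *true* and *false* so that each step representing an occurrence has the value satisfying that literal.

Given a truth assignment, call a step *open* if its label is the value of its variable. Let $N$ be the auxiliary undirected graph formed by the hub–port edges and the open steps. Each port has degree 2 in $N$, so all degrees in $N$ are even. We claim that

$$w_0\text{ and }w_m\text{ are connected in }N\iff\text{the assignment satisfies the formula.}\tag{9}$$

Regard each open step as joining the hubs of its two ports. The two open steps at a new hub lead to the same neighbouring hub. Hence a simple path of hubs from $w_0$ to $w_m$ contains no new hub. The remaining open steps join $w_{j-1}$ to $w_j$ exactly when clause $j$ is satisfied. This proves (9).

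*The instance.* Let $Q$ be a directed cycle of $F$, of length 2 in case (a) and at least 3 in case (b). Let $(s',s)$ be an arc of $Q$. The graph $G$ consists of $F$, the hubs, the ports, the hub–port edges, and the following elements:

- for each step $zz'$, a vertex $y$ with non-required arcs $(z,y)$, $(z',y)$ and required arcs $(y,z)$, $(y,z')$;
- vertices $b$ and $b'$, with two parallel edges $w_0b$ and two parallel edges $b'w_m$;
- non-required arcs $(b,s)$, $(s,b')$, $(w_m,s')$ and $(s',w_0)$;
- non-required arcs $(w_0,v)$ and $(v,w_0)$ for each vertex $v$ of $F$ outside $Q$.

This graph is strongly connected, and the vertices outside $F$ form one R-set. Let $x^*$ be 0 on the required links and on the arcs of $F$ outside $Q$, and 1 on all other arcs.

Inequalities (3) hold. For (4), apply Lemma 1 to the circulation that equals $\bar x^*$ on arcs, sends one unit on one edge from $w_0$ to $b$ and on one edge from $b'$ to $w_m$, and vanishes on the other edges. The R-odd vertices are exactly the ports. The ports of each variable are even in number and are connected by $\operatorname{supp}(x^*)$, so (5) holds. Thus $x^*$ is a quasi-semitour.

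*If the formula is satisfiable, then $x^*\in$ MGRP(G).* Take a satisfying assignment and an Eulerian orientation of $N$. By (9), it contains a directed path from $w_m$ to $w_0$. Reversing this path gives a flow of value 2 from $w_0$ to $w_m$ with one unit on every edge of $N$.

If a step carries $\gamma\in\{0,1,-1\}$ units from $z$ to $z'$, put $1+\gamma$ units on $(z,y)$ and $1-\gamma$ on $(z',y)$. Put one unit on all required arcs, on $Q$, and on the arcs $(w_0,v)$ and $(v,w_0)$ for $v$ outside $Q$. Return the two units along $w_m,s',w_0$, and traverse the two edges of each parallel pair in opposite directions. This defines a tour.

For a second tour, reverse the whole flow on $N$ and proceed in the same way, except that the two units return along $w_0,b,s,b',w_m$, using each parallel edge once. Both tours use each required link exactly once, and their average is $\bar x^*$.

*If $x^*\in$ MGRP(G), then the formula is satisfiable.* Write $\bar x^*$ as a convex combination of tours with positive multipliers. Each of them uses every required link exactly once and avoids the arcs of $F$ outside $Q$. In particular, its circulation $h$ equals $\pm1$ on every edge. By conservation at $b$, $b'$ and $w_m$, the numbers

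$$\alpha=h_{(b,s)},\qquad\alpha'=h_{(s,b')},\qquad\beta=h_{(w_m,s')}$$

are even.

We next show that $h=1$ on $Q$. In case (a) this is immediate. In case (b), the path of $Q$ from $s$ to $s'$ has an inner vertex, so its flow is constant and positive in each tour. Its average is 1, so it equals 1 in each tour. Then $h_{(s',s)}=1+\alpha'-\alpha$ is odd and hence positive. By averaging again, it also equals 1.

It follows that $\alpha'=\alpha$ and $h_{(s',w_0)}=\beta$. Each tour must leave the vertex set of $Q$, so the even number $\alpha+\beta$ is at least 2. Its average is 2. Therefore $\{\alpha,\beta\}=\{0,2\}$ in every tour.

Fix one of these tours. At a step $zz'$ we have $h_{(z,y)}+h_{(z',y)}=2$, so its net flow $h_{(z,y)}-1$ belongs to $\{0,1,-1\}$. By conservation at a port, exactly one of its two steps has nonzero flow. The steps with nonzero flow are thus the open steps of a truth assignment. On the corresponding graph $N$, flow is conserved except at $w_0$ and $w_m$, and the net outflow at $w_0$ is $\beta-\alpha\ne0$. Hence $w_0$ and $w_m$ are connected in $N$, and (9) completes the proof. ♦

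Call a family of valid inequalities *certifiable* if the pairs $(G,x)$, with $x$ an integer vector violating some member, form a language in NP. Every polynomially separable family is certifiable. So is every family, such as (8), whose members can be checked and computed in polynomial time from descriptions of polynomial size. The usual argument of Karp & Papadimitriou (1982), also used by Carr & Simonetti (2020), now gives a dichotomy.

**Theorem 7** *Assume NP $\ne$ co-NP, and let $F$ be a digraph without required arcs. Some certifiable family is exact for all graphs in $\mathcal G(F)$ if and only if $F$ has no directed cycle of length at least 3. In that case, (8) is such a family. Moreover, no certifiable family is exact for all graphs with $p=2$.*

**Proof:** The positive statement follows from Theorem 5. Suppose that a certifiable family were exact on one of the classes in Theorem 6. A formula would then be unsatisfiable exactly when its vector $x^*$ violated a member of the family. This would place unsatisfiability in NP. Case (b) gives the dichotomy, and case (a) gives the last statement. ♦

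**Note:** In case (a), both connectivity inequalities have left-hand side 2 at $x^*$, so $x^*$ satisfies (8). An unsatisfiable formula therefore shows, without any complexity assumption, that (8) need not be exact when $p=2$.

## 7 Relationship with other Routing Problems

**Mixed CPP.** Here $p=1$. By Theorem 1, the problem is solved by the integer linear program (1), (4), (5), followed by a polynomial-time correction. No orientation variables or degree variables are needed. The same holds for the Mixed Rural Postman Problem with a connected required subgraph.

**Directed problems.** If $E=\emptyset$, then (1) and (4) imply (2), and nothing is lost for any $p$.

**Undirected GRP.** Let $G$ now be connected and undirected, with all vertices required and with non-required edges allowed. In the formulation of Corberán & Sanchis (1998), connectivity is imposed by $x(\delta(S))\ge2$ for the sets $S$ in (3). In this setting, a quasi-semitour is a solution of these inequalities, (1) and (5). The next result refines the bound of Monma, Munson & Pulleyblank (1990). Its proof borrows from Mömke & Svensson (2016) the device of giving negative cost to a removable edge.

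**Theorem 8** *For undirected instances with $p\ge2$ R-sets, $z^*\le\frac{4p-6}{3p-4}\,z_Q$. Equality is attained, with $z_Q>0$, for every $p\ge 2$.*

**Proof:** Let $x$ be a quasi-semitour, and let $H$ be the multigraph with $\bar x_e$ copies of each edge $e$. The connectivity inequalities and (5) make $H$ 2-edge-connected. By (5) and Lemma 2, it has a spanning even subgraph $H_0$ containing a copy of every required edge. If $H_0$ is connected, it is a tour of cost at most $c(H)$.

Otherwise, shrink the components of $H_0$ and take a minimum spanning tree $T$ of the resulting multigraph. It has at most $p-1$ edges. Let $e$ be its most expensive edge, of cost $\mu$. The fundamental cut of $e$ contains another edge of $H$, which is outside $H_0\cup T$ and costs at least $\mu$. Adding two copies of $T$ to $H_0$ gives

$$z^*\le c(H)+(p-2)\mu.\tag{10}$$

The convex hull of the even sets of $H$ is described by $0\le y\le1$ and

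$$y(D)-y(\delta(S)\setminus D)\le|D|-1,\qquad \forall S\subseteq V,\ D\subseteq\delta(S),\ |D|\text{ odd}$$

(Edmonds & Johnson, 1973; see Schrijver, 2003). Since $H$ has no bridge, the vector with all entries $2/3$ satisfies this system. Let $c'$ be $c$ with the cost of the single copy $e$ changed to $-\mu$. Some even set then has a complement $L$ with $c'(L)\le(c(H)-2\mu)/3$. In $H$, duplicate $L\setminus\{e\}$, and delete $e$ if $e\in L$. The result is even and contains the connected graph $H-e$, which contains $H_0$. Hence

$$z^*\le\tfrac43c(H)-\tfrac23\mu.\tag{11}$$

Combining (10) and (11) with weights $2/(3p-4)$ and $3(p-2)/(3p-4)$ proves the bound.

For equality, join $u$ and $v$ by two required edges of cost $p-2$ each, and by a path of $p$ non-required edges of cost 1 each. Using the path once gives a quasi-semitour of total cost $3p-4$. In a tour, all multiplicities on the path have the same parity. If they are odd, the cost is at least $p+3(p-2)$. If they are even, at most one is zero, and the cost is at least $2(p-1)+2(p-2)$. Both values equal $4p-6$. ♦

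## 8 Conclusions

Replacing the parity congruences of the MGRP by R-odd cut inequalities, while keeping the variables integer, loses nothing with one R-set. In the worst case it loses a factor of exactly $4/3$ in total cost with two R-sets, and exactly $3/2$ with three or more. When all required links lie in one R-set and the digraph outside it is fixed, either inequalities (8) are exact on the whole class or, unless NP = co-NP, no certifiable family is.

Two questions remain open. After adding (8), the worst-case ratio over all simplified mixed graphs lies between $4/3$ and $3/2$, and we do not know its value. We have also not determined the ratio for mixed graphs in which non-required edges are kept, instead of being replaced by pairs of arcs.

## References

[1] E. Balas & M. Fischetti (1993): "A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets". *Mathematical Programming*, 58, 325-352.

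[2] R.D. Carr & N. Simonetti (2020): "A New Integer Programming Formulation of the Graphical Traveling Salesman Problem". arXiv:2006.04933.

[3] A. Corberán, G. Mejía & J.M. Sanchis (2005): "New Results on the Mixed General Routing Problem". *Operations Research*, 53, 363-376.

[4] A. Corberán, E. Mota & J.M. Sanchis (2006): "A comparison of two different formulations for arc routing problems on mixed graphs". *Computers & Operations Research*, 33, 3384-3402.

[5] A. Corberán, A. Romero & J.M. Sanchis (2003): "The mixed general routing polyhedron". *Mathematical Programming*, 96, 103-137.

[6] A. Corberán & J.M. Sanchis (1998): "The General Routing Problem polyhedron: facets from the RPP and GTSP polyhedra". *European Journal of Operational Research*, 108, 538-550.

[7] J. Edmonds & E.L. Johnson (1973): "Matching, Euler tours and the Chinese postman". *Mathematical Programming*, 5, 88-124.

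[8] G.N. Frederickson (1979): "Approximation algorithms for some postman problems". *Journal of the ACM*, 26, 538-554.

[9] R.M. Karp & C.H. Papadimitriou (1982): "On linear characterizations of combinatorial optimization problems". *SIAM Journal on Computing*, 11, 620-632.

[10] T. Mömke & O. Svensson (2016): "Removing and adding edges for the traveling salesman problem". *Journal of the ACM*, 63, article 2.

[11] C.L. Monma, B.S. Munson & W.R. Pulleyblank (1990): "Minimum-weight two-connected spanning networks". *Mathematical Programming*, 46, 153-171.

[12] Y. Nobert & J.C. Picard (1996): "An optimal algorithm for the Mixed Chinese Postman Problem". *Networks*, 27, 95-108.

[13] M.W. Padberg & M.R. Rao (1982): "Odd minimum cut-sets and *b*-matchings". *Mathematics of Operations Research*, 7, 67-80.

[14] C.H. Papadimitriou (1976): "On the complexity of edge traversing". *Journal of the ACM*, 23, 544-554.

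[15] B. Raghavachari & J. Veerasamy (1999): "A 3/2-approximation algorithm for the mixed postman problem". *SIAM Journal on Discrete Mathematics*, 12, 425-433.

[16] A. Schrijver (2003): *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

[17] M. Walter (2021): "The Graphical Traveling Salesperson Problem has no Integer Programming Formulation in the Original Space". arXiv:2106.10097.

[18] Z. Win (1989): "On the windy postman problem on Eulerian graphs". *Mathematical Programming*, 44, 97-112.
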